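# How Much of the Population Must a Q Function See? The Dimension of Dynamic Programming for Mean-Field Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean-field controls (MFCs), the classical Q function does not satisfy the dynamic programming principle (DPP). The integrated Q (IQ) function of Gu, Guo, Wei and Xu does, but its argument is an entire probability distribution. We determine how much of this distribution is needed when agents interact through $k$ moments, on an arbitrary state space and without convexity. We first show that the IQ function is exactly a max–min of integrals of classical Q functions. We then prove that the worst-case number $D$ of population averages needed for an $\varepsilon$-accurate DPP satisfies

$$\log D=(1+o(1))\,k\,\frac{\log\max\{1/\gamma,\,1+L\}}{\log^2(1/\gamma)}\,\log^2\frac1\varepsilon .$$

Here $\gamma$ is the discount factor and $L$ is the Lipschitz constant of the transitions in the moments. The same formula holds for approximating the value and for making an $\varepsilon$-optimal decision. Thus the dimension of the DPP can be made independent of the state space. However, no polynomial number of averages is enough, even with one moment, two actions and a concave objective. With common noise, the number is at least exponential in a power of $1/\varepsilon$.

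## 1 Introduction

**DPP and lifting.** Q-learning rests on the DPP, and the DPP requires the right notion of state. In an MFC, a planner maximizes the average reward of a continuum of agents, and the state of one agent is too little information. Gu et al. (2019) illustrate this with a two-state example. They restore the DPP with the IQ function $Q(\mu,h)$, whose arguments are the state distribution $\mu$ and a local policy $h$.

They make two further observations. A table for the IQ function is exponentially large in the numbers of states and actions. Yet when agents do not interact, the table collapses to one integral,

$$Q(\mu,h)=\sum_{s,a}\mu(s)\,h(s)(a)\,Q_{\rm single}(s,a),\tag{1.1}$$

and each agent can act from the classical table alone. So one population average carries the DPP without interaction, and the whole distribution carries it in general. This paper concerns what lies in between.

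**MFCs with moment interactions.** Agents often feel the population through a few aggregates, such as a price or a congestion level. Both examples of Gu et al. (2019) have a single aggregate. It is then natural to replace $\mu$ by finitely many population averages. These may be histogram weights, moments (Pham and Warin 2023), or pooled features of a neural network (Zaheer et al. 2017). In economics this practice is known as approximate aggregation (Krusell and Smith 1998). The current aggregates are not enough, because they do not reveal what the population is able to do next.

**The dimension of the DPP.** We find the number of averages that is necessary and sufficient, including the leading constant of its logarithm, for every discount factor and every interaction strength (Theorem 3.1). The constant changes form at $\gamma(1+L)=1$.

The upper bound comes from an extension of (1.1) to interacting agents (Theorem 3.2). It yields a globally near-optimal policy in which each agent draws one of $O(\log(1/\varepsilon))$ classical Q tables and acts greedily.

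The lower bound allows arbitrary features and arbitrary processing of their averages, both chosen with full knowledge of the model. For any shorter list of features, we construct two populations that have identical averages and no common $\varepsilon$-optimal decision.

**Relation to existing works.** Q-learning on the lifted space is analyzed through coverings of the simplex, whose size is exponential in the number of states (Carmona et al. 2019, Gu et al. 2020, Carmona and Laurière 2026). Exact finite-dimensional reductions are known for linear-quadratic and polynomial models (Pham and Wei 2016, Balata et al. 2018). Bayraktar and Kara (2024) study linear function approximation for MFCs, and Makkar et al. (2026) learn population representations for mean-field games.

On the negative side, Huang et al. (2024) prove an exponential sample lower bound for MFCs with general dependence on the distribution. Wagstaff et al. (2019) and Zweig and Bruna (2022) give lower bounds on the pooling width needed for symmetric functions. In our lower bound the interaction can be a single known scalar, and the difficulty is created by optimization. To our knowledge, the number of averages required by the DPP had not been determined, even in order of magnitude. The classical tools that we use are credited where they appear.

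**Outline of the paper.** Section 2 sets up the framework. Section 3 states and proves the main theorem. Section 4 treats a concave scheduling example, and Section 5 adds common noise.

**Notations.**

- For a vector $z$, $z^i$ is its $i$-th coordinate, $|z|$ its maximum norm and $|z|_1$ its $\ell^1$ norm. The unit vectors are $e_i$.
- $\mathcal P(X)$ is the set of probability measures on $X$. We write $\langle f,\mu\rangle=\int f\,d\mu$ and $\|\mu-\mu'\|=\sup_{|f|\le1}\langle f,\mu-\mu'\rangle$.
- The parameters $k\ge1$, $\gamma\in(0,1)$ and $L\ge0$ are fixed. The constants $c,C>0$ and those in $O(\cdot)$ may depend on them, but never on the state or action space. We put

$$T_\varepsilon=\frac{\log(1/\varepsilon)}{\log(1/\gamma)},\qquad \Gamma=\max\{1/\gamma,\,1+L\}.$$

## 2 The Mathematical Framework of MFCs with Moment Interactions

### 2.1 Review: MFCs and the IQ Function

A model consists of a measurable state space $\mathcal S$, a finite action space $\mathcal A$, and measurable maps

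$$\phi(s,a)\in[-1,1]^k,\qquad r(s,a,m)\in[-1,1],\qquad P(s,a,m)\in\mathcal P(\mathcal S),$$

where $m\in[-1,1]^k$. They are the contribution of an agent to the moments, her mean reward, and her transition law.

**Standing Assumption (A).** For all $s,a,m,m'$,

$$|r(s,a,m)-r(s,a,m')|\le|m-m'|,\qquad \|P(s,a,m)-P(s,a,m')\|\le L|m-m'|.$$

No continuity in $s$ is assumed. Let $\mathcal H$ be the set of local policies, that is, measurable maps $h:\mathcal S\to\mathcal P(\mathcal A)$. Write $\mu\otimes h$ for the state-action law. With $m=\langle\phi,\mu\otimes h\rangle$, set

$$\widehat r(\mu,h)=\langle r(\cdot,m),\mu\otimes h\rangle,\qquad \Phi(\mu,h)=\langle P(\cdot,m),\mu\otimes h\rangle .$$

The flow $\mu_{t+1}=\Phi(\mu_t,h_t)$ is deterministic. A control can therefore be identified with a sequence $\mathbf h=(h_t)$ in $\mathcal H$. The IQ function and the value function are

$$Q(\mu,h)=\sup_{\mathbf h:\,h_0=h}\ \sum_{t\ge0}\gamma^t\,\widehat r(\mu_t,h_t),\qquad v(\mu)=\sup_hQ(\mu,h),$$

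with $\mu_0=\mu$. The DPP of Gu et al. (2019) reads

$$Q(\mu,h)=\widehat r(\mu,h)+\gamma\sup_{h'}Q(\Phi(\mu,h),h').\tag{2.1}$$

We write $Q_T$ and $v_T$ when the sum is restricted to $t<T$. They are within $\gamma^T/(1-\gamma)$ of $Q$ and $v$.

### 2.2 Single-Agent Problems with Forecasts and Prices

A *forecast* is a sequence $m=(m_t)$ in $[-1,1]^k$. A *price* is a finitely supported sequence $p=(p_t)$ in $\mathbb R^k$. Consider one agent whose transition law at date $t$ is $P(s,a,m_t)$. Her classical Q function is

$$Q^{m,p}(s,a)=\sup\,\mathbb E\Big[\sum_{t\ge0}\Big(\gamma^tr(s_t,a_t,m_t)+p_t\cdot\big(\phi(s_t,a_t)-m_t\big)\Big)\,\Big|\,s_0=s,\ a_0=a\Big],$$

where the supremum is over her policies. Let $Q_T^{m,p}$ be the version with $t<T$, and let $V_T^{m,p}=\max_aQ_T^{m,p}(\cdot,a)$. Backward induction gives a measurable greedy policy $\mathbf h^{m,p}$ that is optimal for horizon $T$ from every state.

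Fix $T$ and $\mu$. Let $\rho_t^m$ be the state-action law of this agent when she starts from $\mu$ and follows $\mathbf h$. Define

$$J^m(\mathbf h)=\sum_{t<T}\gamma^t\langle r(\cdot,m_t),\rho_t^m\rangle,\qquad E_t^m(\mathbf h)=\langle\phi,\rho_t^m\rangle-m_t,$$

$$\mathcal L(\mathbf h,m,p)=J^m(\mathbf h)+\sum_{t<T}p_t\cdot E_t^m(\mathbf h).$$

Then

$$\sup_{\mathbf h:\,h_0=h}\mathcal L=\langle Q_T^{m,p},\mu\otimes h\rangle,\qquad \sup_{\mathbf h}\mathcal L=\langle V_T^{m,p},\mu\rangle.\tag{2.2}$$

Let $J(\mathbf h)=\sum_{t<T}\gamma^t\widehat r(\mu_t,h_t)$ be the reward of $\mathbf h$ in the true MFC. Finally, put

$$w_t=2T\gamma^T\Gamma^{T-t},\qquad B=\{(p_t)_{t<T}:|p_t|_1\le w_t\text{ for all }t\}.$$

The weights $w_t$ decrease in $t$, and $w_t\ge\gamma^t$.

**Lemma 2.1 (Exact penalty).** For all $\mathbf h$ and $m$, we have $\min_{p\in B}\mathcal L(\mathbf h,m,p)\le J(\mathbf h)$. Equality holds when $m$ is the true sequence of moments under $\mathbf h$.

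*Proof of Lemma 2.1.* Let $\Delta_t=\|\mu_t\otimes h_t-\rho_t^m\|$, so that $\Delta_0=0$. The true moment at date $t$ is within $\Delta_t+|E_t^m|$ of $m_t$. By (A), $\Delta_{t+1}\le(1+L)(\Delta_t+|E_t^m|)$. Hence

$$\Delta_t+|E_t^m|\le\sum_{j\le t}\Gamma^{t-j}|E_j^m|.$$

The two rewards at date $t$ differ by at most $2(\Delta_t+|E_t^m|)$. Since $\gamma\Gamma\ge1$, summing gives $|J-J^m|\le\sum_jw_j|E_j^m|$. The inequality follows because $\min_{p\in B}\mathcal L=J^m-\sum_jw_j|E_j^m|$. If $m$ is the true sequence, the two flows coincide and all $E_j^m$ vanish. $\square$

The next lemma is the classical observation of Derman and Strauch (1966). It is where relaxed controls are needed.

**Lemma 2.2 (Mixing).** Fix $m$, finitely many controls $\mathbf h^j$, and a probability vector $(\lambda_j)$. There is a control $\mathbf h$ with $h_0=\sum_j\lambda_jh_0^j$ such that $(J^m,E^m)(\mathbf h)=\sum_j\lambda_j(J^m,E^m)(\mathbf h^j)$.

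*Proof of Lemma 2.2.* Average the laws $\rho_t^m$ of the given controls with weights $\lambda_j$. Let $h_t$ be the conditional law of the action given the state under this average. With $m$ fixed the dynamics are linear, so by induction $\mathbf h$ generates the averaged laws. $\square$

## 3 DPP with Finitely Many Statistics

### 3.1 Insufficiency of the Moments: An Example

**Example 3.1 (Scheduling).** Each agent holds a decision date and two finite schedules. A schedule lists an output in $[-1,1]^k$ and a private reward in $[-\frac12,\frac12]$ for the dates that follow. Both are zero at all other dates. On her decision date the agent picks one schedule. At each date $t$, every agent also pays $|m_t|/2$, where $m_t$ is the mean output.

As in the two-state example of Gu et al. (2019), the transitions ignore the population, and the reward penalizes the distance of an aggregate from a target. Before anyone has decided, the current moment is zero whatever the schedules are. So it does not determine the value.

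If the two schedules of each agent coincide, the repair is easy. The mean outputs on the next $T_\varepsilon+O(1)$ dates and the mean discounted private reward determine the value within $\varepsilon$. Section 4 shows that one binary choice per agent raises this logarithmic count beyond every power of $1/\varepsilon$.

### 3.2 Sufficient Statistics for MFCs

**Definition 3.1 (Dimension of the DPP).** For a given model, $D_Q(\varepsilon)$, $D_v(\varepsilon)$ and $D_\pi(\varepsilon)$ are the least integers $D$ for which, respectively:

- there are $f:\mathcal S\times\mathcal A\to\mathbb R^D$ and $q:\mathbb R^D\to\mathbb R$ with $|Q(\mu,h)-q(\langle f,\mu\otimes h\rangle)|\le\varepsilon$ for all $\mu,h$;
- there are $f:\mathcal S\to\mathbb R^D$ and $q:\mathbb R^D\to\mathbb R$ with $|v(\mu)-q(\langle f,\mu\rangle)|\le\varepsilon$ for all $\mu$;
- there are $f:\mathcal S\to\mathbb R^D$ and $\pi:\mathbb R^D\to\mathcal H$ with $Q(\mu,\pi(\langle f,\mu\rangle))\ge v(\mu)-\varepsilon$ for all $\mu$.

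Here $f$ is bounded and measurable, while $q$ and $\pi$ are arbitrary. All may depend on the model. We call the averages of the components of $f$ *statistics*.

In this language, (1.1) says that $D_Q(0)\le1$ without interaction. A feedback $\pi$ as above, applied at every date, loses at most $\varepsilon/(1-\gamma)$. The next proposition shows that $D_Q$ measures time consistency. Its first part is the usual aggregation argument (Tsitsiklis and Van Roy 1996).

**Proposition 3.1 (Reduced DPP).** Write $z(\mu,h)=\langle f,\mu\otimes h\rangle$.

(1) Suppose that $Q$ is within $\varepsilon$ of a function of $z$. For each attained value $z$, choose any pair $(\mu_z,h_z)$ that attains it. Then the equation

$$q(z)=\widehat r(\mu_z,h_z)+\gamma\sup_{h'}q\big(z(\Phi(\mu_z,h_z),h')\big)\tag{3.1}$$

has a unique bounded solution, and $|q\circ z-Q|\le2\varepsilon/(1-\gamma)$.

(2) If a bounded function of $z$ satisfies (2.1) everywhere with error at most $\varepsilon$, it is within $\varepsilon/(1-\gamma)$ of $Q$.

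*Proof of Proposition 3.1.* The right sides of (2.1) and (3.1) are $\gamma$-contractions in the sup norm. This gives (2), as well as existence and uniqueness in (1). The function $q_0(z)=Q(\mu_z,h_z)$ satisfies $|q_0\circ z-Q|\le2\varepsilon$. It therefore solves (3.1) with error at most $2\gamma\varepsilon$, so $|q-q_0|\le2\gamma\varepsilon/(1-\gamma)$. $\square$

We can now state the main result.

**Theorem 3.1 (Dimension of the DPP).** For $*\in\{Q,v,\pi\}$, let $\overline D_*(\varepsilon)$ be the supremum of $D_*(\varepsilon)$ over all models satisfying (A). For all $k\ge1$, $\gamma\in(0,1)$ and $L\ge0$,

$$\log\overline D_*(\varepsilon)=(1+o(1))\,k\,T_\varepsilon^2\log\Gamma\qquad\text{as }\varepsilon\to0.$$

The upper bound is Theorem 3.3 and the lower bound is Theorem 3.4.

### 3.3 The IQ Function in Terms of Classical Q Functions

**Theorem 3.2 (Max–min formula).** Under (A), for all $\mu$ and $h$,

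$$Q(\mu,h)=\sup_m\inf_p\ \langle Q^{m,p},\mu\otimes h\rangle.\tag{3.2}$$

For every finite horizon $T$,

$$Q_T(\mu,h)=\sup_m\min_{p\in B}\langle Q_T^{m,p},\mu\otimes h\rangle,\qquad v_T(\mu)=\sup_m\min_{p\in B}\langle V_T^{m,p},\mu\rangle.\tag{3.3}$$

The functions $Q^{m,p}$ do not depend on $\mu$, just as in (1.1). The inner minimum is the Lagrangian relaxation used for weakly coupled and convex Markov decision problems (Whittle 1988, Adelman and Mersereau 2008, Zahavy et al. 2021). The outer supremum absorbs the nonconcavity and the interaction in the dynamics.

*Proof of Theorem 3.2.* By Lemma 2.1,

$$Q_T(\mu,h)=\sup_m\ \sup_{\mathbf h:\,h_0=h}\ \min_{p\in B}\mathcal L(\mathbf h,m,p).$$

By Lemma 2.2, the attainable vectors $(J^m,E^m)$ form a bounded convex subset of $\mathbb R^{1+kT}$. The set $B$ is compact and convex. The minimax theorem therefore exchanges the two inner operations, and (2.2) gives the first formula in (3.3). The second follows in the same way with $h_0$ free.

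For (3.2), take any control with $h_0=h$, and let $m$ be its true sequence of moments. A single agent who follows this control earns its MFC reward in expectation, whatever $p$ is. This proves "$\le$". Conversely, for every $m$ and $T$, (3.3) gives

$$\inf_p\langle Q^{m,p},\mu\otimes h\rangle\le Q_T(\mu,h)+\frac{\gamma^T}{1-\gamma}.$$

Let $T\to\infty$. $\square$

### 3.4 DPP: How Many Statistics Are Sufficient

Let $T$ be the least positive integer with $6\gamma^T/(1-\gamma)\le\varepsilon$. Then $T=T_\varepsilon+O(1)$.

For a fixed control, $\|\rho_t^m-\rho_t^{m'}\|\le L\sum_{j<t}|m_j-m_j'|$. For $p\in B$, the integrand of $\mathcal L$ at date $t$ is bounded by $3w_t$ and is $2w_t$-Lipschitz in $m_t$. Thus, for $p,p'\in B$,

$$|\mathcal L(\mathbf h,m,p)-\mathcal L(\mathbf h,m',p')|\le\sum_{t<T}\Big((2+3LT)\,w_t|m_t-m_t'|+2|p_t-p_t'|_1\Big).$$

Choose nets $\mathsf M=\prod_t\mathsf M_t$ of forecasts and $\mathsf B=\prod_t\mathsf B_t\subset B$ of prices so that rounding makes each of these $2T$ terms at most $\gamma^T/(2T)$. Rounding then changes $\mathcal L$ by at most $\gamma^T$, uniformly in $\mu$ and $\mathbf h$. Each $\mathsf M_t$ and each $\mathsf B_t$ needs at most $(CT^3\Gamma^{T-t})^k$ points. Hence

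$$\log|\mathsf M|,\ \log|\mathsf B|\ \le\ \tfrac12kT^2\log\Gamma+O(T\log T).\tag{3.4}$$

> **Algorithm 1: MFC from classical Q tables**
>
> 1. For each $(m,p)\in\mathsf M\times\mathsf B$, compute $Q_T^{m,p}$ and $\mathbf h^{m,p}$. This step does not involve $\mu$.
> 2. At the current population $\mu$, read off the $1+kT$ numbers $(J^m,E^m)(\mathbf h^{m,p})$ for each pair $(m,p)$.
> 3. Choose $m\in\mathsf M$ and $\lambda\in\mathcal P(\mathsf B)$ to maximize $\min_{p'\in B}\sum_p\lambda_p\,\mathcal L(\mathbf h^{m,p},m,p')$. For each $m$ this is a linear program.
> 4. Each agent independently draws $p\sim\lambda$ and plays the greedy action $h_0^{m,p}(s)$.

By Carathéodory's theorem, $\lambda$ can be taken to have at most $kT+2$ atoms.

**Theorem 3.3 (Sufficiency).** Under (A), for all $\mu$ and $h$,

$$\Big|Q(\mu,h)-\max_{m\in\mathsf M}\min_{p\in\mathsf B}\langle Q_T^{m,p},\mu\otimes h\rangle\Big|\le\varepsilon,\qquad \Big|v(\mu)-\max_{m\in\mathsf M}\min_{p\in\mathsf B}\langle V_T^{m,p},\mu\rangle\Big|\le\varepsilon.$$

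The local policy $h$ played by Algorithm 1 satisfies $Q(\mu,h)\ge v(\mu)-\varepsilon$. Consequently, for $*\in\{Q,v,\pi\}$,

$$\log\overline D_*(\varepsilon)\le kT_\varepsilon^2\log\Gamma+O(T_\varepsilon\log T_\varepsilon).$$

*Proof of Theorem 3.3.* By (2.2), passing to the nets changes each formula in (3.3) by at most $\gamma^T$. Truncation adds at most $\gamma^T/(1-\gamma)$. This proves the first two bounds.

Fix $m\in\mathsf M$. By the minimax theorem, the optimum over $\lambda$ in Step 3 equals

$$\min_{p'\in B}\max_{p\in\mathsf B}\mathcal L(\mathbf h^{m,p},m,p')\ \ge\ \min_{p\in\mathsf B}\ \sup_{\mathbf h}\mathcal L(\mathbf h,m,p)-\gamma^T.\tag{3.5}$$

For the inequality, take $p$ to be the rounding of $p'$ and use the optimality of $\mathbf h^{m,p}$. Maximizing over $m$ shows that the optimum in Step 3 is at least $v_T(\mu)-2\gamma^T$.

Lemma 2.2 turns the chosen mixture into a control $\mathbf h$ whose first local policy is the policy $h$ of Step 4. By Lemma 2.1, $J(\mathbf h)\ge v_T(\mu)-2\gamma^T$. Therefore $Q(\mu,h)\ge v(\mu)-4\gamma^T/(1-\gamma)$.

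Each number in Step 2 is the $\mu$-average of a bounded function of the initial state. Step 3 uses nothing else. So all three dimensions are at most $(1+kT)|\mathsf M||\mathsf B|$, and (3.4) completes the proof. $\square$

The algorithm also works when the rewards and transitions must be learned.

**Proposition 3.2 (Learning).** Let $\mathcal S$ be finite and $\phi$ known. Suppose that a simulator, given $(s,a,m)$, returns a next state with law $P(s,a,m)$ and a reward in $[-1,1]$ with mean $r(s,a,m)$. Then a number of calls polynomial in $|\mathcal S|$, $|\mathcal A|$, $1/\varepsilon$ and $\log(1/\eta)$ suffices for the following. With probability at least $1-\eta$, Algorithm 1 applied to the empirical model satisfies $Q(\mu,h)\ge v(\mu)-\varepsilon$ for all $\mu$ simultaneously.

*Proof of Proposition 3.2.* The algorithm uses the model only at the $\varepsilon^{-O(1)}$ moment values in $\bigcup_t\mathsf M_t$. Estimate $r$ and $P$ there within $\gamma^T/(4T^2w_0)$, which is at least a fixed power of $\varepsilon$. By Hoeffding's inequality, polynomially many calls suffice.

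The empirical Lagrangian is then within $\gamma^T$ of $\mathcal L$, for all $\mu$, $\mathbf h$, $m\in\mathsf M$ and $p\in B$. Inequality (3.5) rounds only the price, so it also holds in the empirical model. Passing between the two Lagrangians twice adds $2\gamma^T$ to the loss, which the choice of $T$ allows. $\square$

**Remark 3.1.** Algorithm 1 solves $\exp(O(\log^2(1/\varepsilon)))$ ordinary finite-horizon problems. The sizes of its linear programs do not depend on $\mathcal S$ or $\mathcal A$. At fixed accuracy, its cost is therefore polynomial in $|\mathcal S||\mathcal A|$, although the MFC need not be concave.

### 3.5 DPP: How Many Statistics Are Necessary

Think of $\theta=(y,b)$ as a firm that can produce a bundle $y$ at cost $b$. At prices $x$, it gains

$$u_x(\theta)=y\cdot x-b.$$

The key lemma says that a short list of statistics cannot predict, for all $x$, the fraction of firms that should produce.

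**Lemma 3.1 (Hidden thresholds).** There are absolute constants $c_0,\delta\in(0,1)$ and $R\ge1$ with the following property. Let $X\subset\mathbb Z^\ell$ be finite and nonempty, and put $M=R+\max_{x\in X}|x|_1$. There is a finite set $\Theta\subset[0,1]^\ell\times[-M,M]$ such that, whenever $f:\Theta\to\mathbb R^D$ and

$$D+1\le\frac{c_0|X|}{2^\ell M},$$

one can find $x\in X$ and $\lambda,\lambda'\in\mathcal P(\Theta)$ with

$$\langle f,\lambda\rangle=\langle f,\lambda'\rangle,\qquad \lambda(u_x\ge\delta)-\lambda'(u_x>-\delta)\ge\delta.\tag{3.6}$$

The proof uses a dual witness with small operator norm, as in rank lower bounds in communication complexity (Forster 2002, Sherstov 2011). Related lower bounds for linear approximation of ridge functions in $L^2$ are due to Barron (1993) and Siegel and Xu (2024). Our witness is concentrated near the threshold $u_x=0$.

*Proof of Lemma 3.1.* Let $\Psi$ have a smooth, even, nonnegative Fourier transform of integral one, supported in $\{\frac12\le|\tau|\le1\}$. We use the kernel $e^{-2\pi i\tau u}$. Then $\psi=-\Psi'$ is a real Schwartz function with $\int_0^\infty\psi=1$. Choose $R$ and $\delta$ so that

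$$\int_R^\infty|\psi|+\delta\|\psi\|_{L^1}+4\delta\|\psi\|_{L^\infty}\le\tfrac12.$$

Partition $\Omega=[0,1]^\ell\times[-M,M]$ into finitely many boxes, on each of which every $u_x$ varies by at most $\delta$. Let $\Theta$ contain one point from each box. Let $\mathcal E$ be the span of the constants and the components of $f$.

Suppose that (3.6) has no solution. For each $x$, linear programming duality gives

$$\min_{\chi\in\mathcal E}\Big[\max_\Theta\big(\mathbf 1_{u_x\ge\delta}-\chi\big)+\max_\Theta\big(\chi-\mathbf 1_{u_x>-\delta}\big)\Big]<\delta.$$

After adding a constant, we obtain $\chi_x\in\mathcal E$ with $\mathbf 1_{u_x\ge\delta}\le\chi_x\le\mathbf 1_{u_x>-\delta}+\delta$ on $\Theta$. Extend the functions in $\mathcal E$ to be constant on the boxes. Then, on $\Omega$,

$$0\le\chi_x\le2,\qquad |\chi_x-\mathbf 1_{u_x\ge0}|\le\delta+\mathbf 1_{|u_x|<2\delta}.$$

Put $\psi_x=\psi\circ u_x$. For fixed $y$, the variable $u_x$ sweeps an interval containing $[-R,R]$. The choice of $R$ and $\delta$ therefore gives $\int_\Omega\chi_x\psi_x\ge\frac12$. Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto $\mathcal E$. Since $\|\chi_x\|_{L^2}^2\le8M$,

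$$\|\Pi\psi_x\|_{L^2}^2\ge\frac1{32M}\qquad\text{for all }x\in X.\tag{3.7}$$

On the other hand, for real coefficients $\xi_x$, Plancherel's theorem in the variable $b$ gives

$$\Big\|\sum_x\xi_x\psi_x\Big\|_{L^2(\Omega)}^2\le\int|\widehat\psi(\tau)|^2\int_{[0,1]^\ell}\Big|\sum_x\xi_xe^{2\pi i\tau y\cdot x}\Big|^2dy\,d\tau\le2^\ell\|\psi\|_{L^2}^2\sum_x\xi_x^2.$$

In the last step we substituted $y'=|\tau|y$, at the cost of a factor at most $2^\ell$, and used the orthonormality of the integer characters on $[0,1]^\ell$.

By taking adjoints, $\sum_x(\int_\Omega\chi\psi_x)^2\le2^\ell\|\psi\|_{L^2}^2$ for every unit vector $\chi$. Summing over an orthonormal basis of $\mathcal E$ yields

$$\sum_x\|\Pi\psi_x\|_{L^2}^2\le(D+1)\,2^\ell\,\|\psi\|_{L^2}^2.$$

This contradicts (3.7) if $c_0<1/(32\|\psi\|_{L^2}^2)$. $\square$

**Theorem 3.4 (Necessity).** There is a model satisfying (A), with a countable state space, two actions, and $\phi$ depending only on the state, such that for $*\in\{Q,v,\pi\}$,

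$$\log D_*(\varepsilon)\ge(1-o(1))\,k\,T_\varepsilon^2\log\Gamma.$$

For each $\varepsilon$, the bound is attained on a finite submodel.

The proof arranges for part of the population to impose a prescribed forecast and price on the rest. Together, these form the vector $x$ of Lemma 3.1.

*Proof of Theorem 3.4.* Let either $G=1/\gamma$ or $1<G<1+L$. For each large $n$ we build a finite model. Constants may depend on $G$ but not on $n$.

**Step 1: a market.** A *configuration* consists of weights $\beta_t>0$, prices $p_t\in\mathbb R^k$ and targets $m_t^*\in[-1,1]^k$, for $1\le t\le n$. We require $p_1=0$ and

$$x:=(p_t,\ \beta_tm_t^*)_{3\le t\le n}\in\mathbb Z^\ell,\qquad \ell=2k(n-2).$$

Steps 3 and 4 each specify a finite family of configurations, indexed by their vectors $x\in X$. All members of a family share the same $\beta_1$, and

$$cG^{n-t}\le\beta_t\le CG^{n-t},\qquad |p_t|_1\le CG^{n-t},\qquad \log|X|\ge kn^2\log G-Cn.\tag{3.8}$$

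Take $\Theta$ from Lemma 3.1, and note that $M\le CG^n$. Write its elements as $\theta=((y_t,y_t')_{3\le t\le n},b)$.

Only actions at date 0 matter. Afterwards, agents deliver goods and receive payments as follows, where $m_t$ is the actual moment.

- A *trader* $(\sigma,\theta)$, with $\sigma=\pm1$, chooses whether to be active. If active, she delivers $\sigma e_1$ and is paid $-b/\beta_1$ at date 1. At each date $3\le t\le n$ she delivers $y_t$ and is paid $y_t'\cdot m_t$.
- A *dealer* $(x,t,i)$, with $1\le t\le n$ and $1\le i\le k$, chooses a sign. At date $t$ she delivers $\pm e_i$ and is paid $\mp p_t^i/\beta_t$. The dealer $(x,1,1)$ is called the *pivot*.
- A *guard* of type $x$ makes no choice. Guards will enforce the targets.

All other deliveries and payments are zero. Payments are bounded by $C$ and are $k$-Lipschitz in $m_t$. An agent's state records her role, her choice and the date. We set $\phi=0$ and $r=0$ at date 0, and in an absorbing state entered after the last date. The states of traders do not depend on $x$.

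**Step 2: two indistinguishable populations.** Let $f:\mathcal S\to\mathbb R^D$ be given, with

$$2D+1\le\frac{c_0|X|}{2^\ell M}.\tag{3.9}$$

By (3.8), the right side is at least $\exp(kn^2\log G-Cn)$. Apply Lemma 3.1 to $\theta\mapsto(f(+1,\theta),f(-1,\theta))$ to obtain $x$, $\lambda$ and $\lambda'$.

Give mass $\alpha=n^{-3}$ to the traders of each sign, and mass $n^{-2}$ to each dealer $(x,t,i)$. Guards of type $x$ get the remaining mass $g=1-O(1/n)$, which depends only on $n$. In the population $\mu^+$, the positive traders have type law $\lambda$ and the negative ones have $\lambda'$. In $\mu^-$ the two laws are exchanged. Then

$$\langle f,\mu^+\rangle=\langle f,\mu^-\rangle.$$

Fix a local policy. Let $O_t$ be the total delivery and $Y_t$ the total payment of traders and dealers at date $t$. Put

$$d_t=|m_t-m_t^*|,\qquad \Sigma=\sum_{t=1}^n(p_t\cdot O_t+\beta_tY_t),\qquad W=\alpha\,\langle\max(u_x,0),\lambda+\lambda'\rangle.$$

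Dealers contribute zero to each term of $\Sigma$. An active trader contributes $u_x(\theta)+\sum_{t\ge3}\beta_ty_t'\cdot(m_t-m_t^*)$.

Call the policy *wrong for* $\mu^+$ if the pivot's mean delivery of good 1 is nonnegative, and *wrong for* $\mu^-$ if it is nonpositive. Every policy is wrong for at least one of the two. Let $A$ and $A'$ be the active fractions among the traders with laws $\lambda$ and $\lambda'$. A wrong policy has $\alpha(A-A')\le|O_1|$.

In the first group, a fraction at least $\lambda(u_x\ge\delta)-A$ is inactive although $u_x\ge\delta$. In the second, a fraction at least $A'-\lambda'(u_x>-\delta)$ is active although $u_x\le-\delta$. Each such trader loses at least $\delta$ relative to $\max(u_x,0)$. By (3.6), the total loss is at least $\alpha\delta(\delta-(A-A'))$. Every wrong policy therefore satisfies

$$\Sigma\le W-\alpha\delta^2+|O_1|+2k\alpha\sum_{t=1}^n\beta_td_t.\tag{3.10}$$

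We now complete the model so that, for some number $v^*$ and for $\varepsilon_n=c\gamma^nn^{-3}$, the following holds.

> **(★)** From each of $\mu^\pm$, some policy earns $v^*$. Under it, traders are active exactly when $u_x>0$, and $O_1=0$. Every policy that is wrong for that population earns at most $v^*-\varepsilon_n$.

**Step 3: the case $G=1/\gamma$.** Take $\beta_t=G^{n-t}$, and $p_t=m_t^*=0$ for $t\le2$. For $t\ge3$, let $p_t$ and $\beta_tm_t^*$ range over the integer points of $[0,\beta_t/2]^k$. Then (3.8) holds.

For traders and dealers, let $\phi$ be the delivery, and let the reward be $\kappa$ times the payment. For guards, let $\phi=m_t^*/g$, and let the reward be $-d_t/2$. Transitions are deterministic and ignore the population. Assumption (A) holds if the constant $\kappa>0$ is small.

We have $m_t=m_t^*+O_t$, so $d_t=|O_t|$. The total reward is

$$\gamma^n\Big[\kappa\Sigma-\kappa\sum_tp_t\cdot O_t-\frac g2\sum_t\beta_td_t\Big].$$

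Let traders be active exactly when $u_x>0$. Since $2\alpha\le n^{-2}$, dealers can randomize so that all $O_t$ vanish. This earns $v^*=\kappa\gamma^nW$.

For a wrong policy, insert (3.10) and $|p_t|_1\le k\beta_t$. For small $\kappa$, the guards' penalty dominates every other term that contains $d_t$. The reward is then at most $v^*-\kappa\gamma^n\alpha\delta^2$. This proves (★).

**Step 4: the case $1<G<1+L$.** Here the guards amplify deviations through the dynamics. Fix $\zeta\in(0,\frac12)$ so small that

$$\frac{(1-\zeta)^3L}{G-1}\ge1+(k+1)\zeta,\tag{3.11}$$

and put $\omega_t=G^{n+1-t}/\zeta$. The configurations are chosen as follows.

- Set $p_1=0$, $p_2=\omega_2e_1$ and $p_{n+1}=\frac{\omega_n}{G-1}e_1$. For $3\le t\le n$, let $p_t$ range over the integer points of $\omega_t(e_1+[0,\zeta]^k)$.
- Set $\beta_t=p_{t+1}^1$.
- For $3\le t\le n$, let $m_t^*$ range over the points of $[1-2\zeta,1-\zeta]^k$ with $\beta_tm_t^*\in\mathbb Z^k$. For $t=1,2,n+1$, fix any point of this cube.

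Each coordinate of $x$ at date $t$ ranges over the integers in an interval of length at least $G^{n-t}$. So (3.8) holds. Moreover, for $1\le j\le n$,

$$|p_j|_1\le(1+k\zeta)\,\omega_j,\qquad \sum_{t=j+1}^{n+1}p_t^1\ge\frac{\omega_j}{G-1}.\tag{3.12}$$

Add to both populations a mass $n^{-2}$ of *taxpayers*, reducing $g$ accordingly. They deliver nothing and come in two kinds, paid $0$ or $-1$ at date 1. Since $0\le W/\beta_1\le C\alpha$, we can mix the two kinds so that their total payment is $-W/\beta_1$. Let $\widetilde Y_t$ be the total payment including this tax, with $\widetilde Y_0=0$.

Payments are now made in good 1 at the next date. Each agent other than a guard carries a random sign $\xi_t$, drawn with mean $2\kappa$ times her payment at date $t-1$. Her contribution to the moments is

$$\phi=\kappa\,(\text{delivery at date }t)+\tfrac12\xi_te_1.$$

All guards are *standing* at date 1. Between dates $t$ and $t+1$, for $1\le t\le n$, a standing guard *falls* permanently with probability $\min\{1,Ld_t/2\}$. A standing guard has $\phi=m_t^*/g$. A fallen guard has $\phi=m_t^*/g-2(1-\zeta)e_1$.

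The only rewards occur at date $n+1$, when standing guards get $-d_{n+1}/2$ and fallen guards get $-1$. For small $\kappa$, and $n$ so large that $g\ge1-\zeta$, all bounds on the model hold, including (A).

Let $F_t$ be the fraction of fallen guards, and put $O_{n+1}=0$. Then

$$m_t-m_t^*=\kappa\big(O_t+\widetilde Y_{t-1}e_1\big)-2(1-\zeta)\,gF_t\,e_1,\qquad 1\le t\le n+1.\tag{3.13}$$

We first construct a policy that earns $v^*=0$. Let traders be active exactly when $u_x>0$. Let $S_t$ be their contribution to the $t$-th term of $\Sigma$ when $m_t=m_t^*$. Then $\sum_tS_t=W$ and $|S_t|\le C\alpha G^{n-t}$.

Let the dealers arrange $O_t=-\widetilde Y_{t-1}e_1$ for $t\le n$. By induction, $m_t=m_t^*$ and no guard falls. Since $p_t^1=\beta_{t-1}$ for $t\ge2$, we also get

$$\beta_t\widetilde Y_t=\sum_{j\le t}S_j-W=-\sum_{j>t}S_j.$$

Hence $|\widetilde Y_t|\le C\alpha$. The required deliveries are thus within the dealers' capacity $n^{-2}$. They are deterministic, so they can be chosen at date 0. Finally $\widetilde Y_n=0$, so $d_{n+1}=0$ and the reward is zero.

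Now take a wrong policy. If $F_{n+1}\ge\zeta$, it earns at most $-\gamma^{n+1}g\zeta$. Otherwise every falling probability is below one, and

$$F_t\ge(1-\zeta)\,\frac L2\sum_{1\le j<t}d_j.$$

Take the inner product of (3.13) with $p_t$ and sum over $t\le n+1$. Using $g\ge1-\zeta$, and then (3.11) and (3.12), we obtain

$$\begin{aligned}\kappa(\Sigma-W)&\ge\sum_{j=1}^nd_j\Big((1-\zeta)^3L\sum_{t=j+1}^{n+1}p_t^1-|p_j|_1\Big)-\beta_nd_{n+1}\\&\ge\sum_{j=1}^nG^{n+1-j}d_j-\beta_nd_{n+1}.\end{aligned}$$

By (3.13), $\kappa|O_1|=d_1$. So (3.10) gives

$$\kappa(\Sigma-W)\le-\kappa\alpha\delta^2+d_1+2k\alpha\sum_{j=1}^n\beta_jd_j.$$

For large $n$, the last two terms are at most $\sum_jG^{n+1-j}d_j$. Therefore $\beta_nd_{n+1}\ge\kappa\alpha\delta^2$. The weight $\beta_n$ does not depend on $n$, and every guard gets at most $-d_{n+1}/2$. The policy thus earns at most $-c\gamma^n\alpha$, which proves (★).

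**Step 5: conclusion.** Let $D$ satisfy (3.9), and let $2\varepsilon<\gamma\varepsilon_n$.

*Policies.* A feedback based on $D$ statistics chooses the same local policy at $\mu^+$ and $\mu^-$. This policy is wrong for one of them. By (★), $D_\pi(\varepsilon)>D$.

*Values.* Include in the model two committed versions of each pivot, who deliver $e_1$ or $-e_1$ regardless of their action. Under the policy of (★) for $\mu^+$, the pivot's total delivery is $-\alpha(\lambda(u_x>0)-\lambda'(u_x>0))$. This is negative by (3.6). In both populations, replace the pivot by the mixture of committed pivots that makes this delivery. The statistics still agree. The first population still earns $v^*$, while every policy is now wrong for the second. Hence $D_v(\varepsilon)>D$.

*IQ function.* Include a waiting copy $\bar s$ of every date-0 state $s$. It has $\phi=0$ and $r=0$, and it moves to $s$. If $\bar\mu$ is the copy of $\mu$, then $Q(\bar\mu,h)=\gamma v(\mu)$. Given $f$ on $\mathcal S\times\mathcal A$, fix an action $a$, take $h\equiv\delta_a$, and apply the previous paragraph to $s\mapsto f(\bar s,a)$. Hence $D_Q(\varepsilon)>D$.

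The largest $n$ with $2\varepsilon<\gamma\varepsilon_n$ is $T_\varepsilon-O(\log T_\varepsilon)$. So all three dimensions have logarithm at least $(1-o(1))kT_\varepsilon^2\log G$. Finally, take the disjoint union of the models over all large $n$. If $\Gamma=1/\gamma$, use $G=1/\gamma$. Otherwise, take the union also over a sequence $G\uparrow1+L$. $\square$

**Remark 3.2.** Theorem 3.1 is a worst-case statement over state spaces. A fixed finite model never needs more than $|\mathcal S||\mathcal A|$ statistics. The theorem counts averages whose features are fixed before $\mu$ is seen, and it does not cover features adapted to $\mu$. Nor is it a lower bound on sample size. The features in Theorem 3.3 are bounded by $\varepsilon^{-O(1)}$, so polynomially many sampled agents estimate all of their averages at once.

## 4 Example 3.1 Revisited

Call a model *separable* if $P$ does not depend on $m$ and $r(s,a,m)=r_0(s,a)+F(m)$. Example 3.1 has this form, as does the two-state example of Gu et al. (2019). In both, $F$ is concave.

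**Theorem 4.1 (Separable models).** For $*\in\{Q,v,\pi\}$, every separable model satisfying (A) has

$$D_*(\varepsilon)\le\varepsilon^{-(\frac12+o(1))\,k\,T_\varepsilon},$$

uniformly in the model. Example 3.1 attains this bound.

*Proof of Theorem 4.1.* We may take $L=0$, so that $\Gamma=1/\gamma$. Changing the forecast changes $Q_T^{m,p}$, $J^m$ and $E^m$ only by known constants. The greedy policies can therefore be chosen independently of $m$. The statistics of Theorem 3.3 are then indexed by $\mathsf B$ alone, and (3.4) gives the upper bound.

For the lower bound, use Step 3 of the proof of Theorem 3.4 with all $m_t^*=0$ and with the coordinates $y_t'$ deleted. Charge the penalty $|m_t|/2$ to all agents instead of the guards alone. The resulting model is a submodel of Example 3.1, and the proof of (★) is unchanged. Now $\ell=k(n-2)$ and

$$\log|X|\ge\tfrac12kn^2\log(1/\gamma)-Cn.$$

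Step 5 gives the claim. $\square$

Thus forecasts and prices each account for half of the exponent in Theorem 3.1. Separability removes the first half, and concavity gives no further saving.

## 5 Additional Example: Common Noise

Suppose now that transitions may also depend on one fair coin flip per period, shared by all agents. This is a special case of the framework of Motte and Pham (2019). Then $\mu_t$ is the conditional law given the flips, controls are adapted to the flips, and $Q$ and $v$ are expected rewards. Definition 3.1 is unchanged.

**Proposition 5.1.** With this common noise, there is a separable model with $k=1$, two actions and $F(m)=-|m|/2$ such that, for $*\in\{Q,v,\pi\}$ and all small $\varepsilon$,

$$\log D_*(\varepsilon)\ge c\,\varepsilon^{-\log2/\log(4/\gamma)}.$$

*Proof of Proposition 5.1.* Fix a large $j$. Let $\omega$ range over the $\ell=2^j$ outcomes of the first $j$ flips, which agents record in their states. Take $\Theta$ from Lemma 3.1 with $X=\{0,1,2,3\}^\ell$.

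An active trader $(\sigma,y,b)$ delivers $\sigma$ at date 1. At date $j$ she delivers $y_\omega$ and is paid $-b/\ell$. The pivot delivers $\pm1$ at date 1 and is not paid. The dealer $(x,\omega)$ delivers $\pm1$ and is paid $\mp x_\omega$ at date $j$, provided that the outcome is $\omega$. All choices are made at date 0.

Let $\phi$ be the delivery. Let the reward be $\kappa$ times the payment, minus $|m_t|/2$, for a small constant $\kappa\le1/6$. Give mass $\alpha=1/(2\ell+4)$ to the traders of each sign, and mass $2\alpha$ to the pivot and to each of the $\ell$ dealers of type $x$. Define $x$, $\mu^\pm$, $W$ and wrong policies as in Step 2 of the proof of Theorem 3.4. This is possible whenever $2D+1\le c_02^\ell/(3\ell+R)$.

Let $O_\omega$ and $Y_\omega$ be the totals at date $j$, and put $\Sigma=\sum_\omega(x_\omega O_\omega+Y_\omega)$. The expected reward is

$$-\frac\gamma2|O_1|+\frac{\gamma^j}{\ell}\Big[\kappa\Sigma-\sum_\omega\Big(\kappa x_\omega O_\omega+\frac12|O_\omega|\Big)\Big].$$

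If traders are active exactly when $u_x>0$ and the other agents cancel their deliveries, this equals $\kappa\gamma^jW/\ell$. For a wrong policy, the argument for (3.10) gives $\Sigma\le W-\alpha\delta^2+|O_1|$. Its reward is therefore at most $\kappa\gamma^j(W-\alpha\delta^2)/\ell$.

So (★) holds with a gap of at least $c(\gamma/4)^j$. As in Step 5, $\log D_*(\varepsilon)\ge c\,2^j$ whenever $\varepsilon\le c(\gamma/4)^j$. Take the disjoint union of these models over $j$, and for each $\varepsilon$ use the largest such $j$. $\square$
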